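# Reconstruction from Quantized Matching Pursuit: Optimal Worst-Case Rates and the Limits of Consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching pursuit converges slowly in the worst case. We ask how much of the slowness is due to the linear sum normally used to decode it. The encoder runs for at most $n$ iterations, quantizes uniformly with step size $\Delta\le1$, and stops at the first zero coefficient. Errors are worst-case over all dimensions, all dictionaries of unit vectors, and all signals in the symmetric convex hull of the dictionary. With $\varepsilon=\Delta+n^{-0.682\ldots}$, the least squared error attainable by any decoder is of order $\varepsilon$, and the consistent estimate of minimum norm attains it. Every decoder confined to the span of the selected vectors has squared error at least of order $\varepsilon^{0.535\ldots}$, which is the order for the linear sum. Without quantization, changing the decoder thus improves the error norm from $n^{-0.182\ldots}$ to $n^{-0.341\ldots}$. For runs that end by stopping, the optimal squared error is $(1+o(1))\Delta$ as $\Delta\to0$. Consistency alone does not guarantee this: the linear sum can be consistent and still have squared error of order $\Delta^{0.535\ldots}$.**

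***Index Terms*—Consistent reconstruction, greedy algorithms, matching pursuit, minimax error, optimal reconstruction, quantization.**

## I. Introduction

A greedy expansion says more about a signal than its partial sum does. Each selection made by matching pursuit (MP) [1] certifies that no other dictionary vector was better correlated with the residual. Goyal, Vetterli, and Thao [2] expressed this information as linear inequalities for quantized matching pursuit (QMP). They observed that the linear sum often violates the inequalities, and showed experimentally that a *consistent* estimate [3], one that satisfies them, does better. They did not bound the gain.

The linear sum has been studied closely for unquantized MP and signals in the symmetric convex hull of the dictionary. DeVore and Temlyakov [4] bounded its error norm after $n$ iterations by $n^{-1/6}$. The exponent was raised in [5], and then to $0.182\ldots$ by Sil'nichenko [6]. Following the examples in [7], [8], Klusowski and Siegel [9] proved that no larger exponent is valid. Work on coefficient quantizers, such as [10], also decodes linearly.

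Suppose that the encoder is left alone and the decoder is free. How accurately does the output determine the signal? Is it enough to refit the coefficients, as in back-projection [1]? Will any consistent estimate do? To our knowledge these questions have not been studied for MP. We answer them in the worst case over signals, dictionaries, and dimensions.

Section II describes the encoder and the decoders. Section III shows that the best decoder has a strictly better exponent than the linear sum, that refitting does not improve the exponent, and that under quantization the choice among consistent estimates matters. The lower bounds all come from one family of examples, which depend on $n$ and $\Delta$ and grow in dimension.

Throughout, $H=\mathbb R^N$. A *dictionary* $\mathcal D=\{\varphi_k\}$ is a finite ordered set of unit vectors, called *atoms*, that spans $H$. Put
$$\|x\|_1=\min\Big\{\sum_k|\gamma_k|:\ x=\sum_k\gamma_k\varphi_k\Big\},\qquad \|x\|_*=\max_k|\langle x,\varphi_k\rangle|.$$
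Then $\|x\|\le\|x\|_1$ and $|\langle x,v\rangle|\le\|x\|_1\|v\|_*$. Squared error is abbreviated SE. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide only absolute constants.

## II. Encoding and Reconstruction

### A. Quantized Matching Pursuit

Let $q$ round to the nearest multiple of $\Delta$, with ties toward zero. For $\Delta=0$, let $q$ be the identity. Starting from $R_0=x$, iteration $i$ finds the first index $k_i$ that maximizes $|\langle R_i,\varphi_k\rangle|$ and sets
$$\hat\alpha_i=q(\langle R_i,\varphi_{k_i}\rangle),\qquad R_{i+1}=R_i-\hat\alpha_i\varphi_{k_i}.$$
At most $n$ iterations are executed. As in [2, Sec. III-C3], the run *stops* if $\hat\alpha_i=0$, and $k_i$ is then not sent. The output consists of the pairs $(k_i,\hat\alpha_i)$ with $\hat\alpha_i\ne0$, say $p$ of them. A decoder is any function of the output, $\mathcal D$, $n$, and $\Delta$.

For $i<p$, write $c_i=|\hat\alpha_i|$ and $d_i=\operatorname{sgn}(\hat\alpha_i)\varphi_{k_i}$. Let $G_i=\sum_{l<i}c_ld_l$. The linear reconstruction is $\hat x_{\rm lin}=G_p$.

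### B. Consistent Reconstruction

*1) The Cell:* Any signal $z$ with the same output as $x$ satisfies
$$\|z-G_i\|_*\le\langle z-G_i,d_i\rangle,\qquad |\langle z-G_i,d_i\rangle-c_i|\le\Delta/2\qquad(i<p),\tag{1}$$
and, if the run has stopped,
$$\|z-G_p\|_*\le\Delta/2.\tag{2}$$
These inequalities define a closed convex polyhedron $\mathcal C$ containing $x$. As in [2], we disregard ties on its boundary and call its points consistent.

*2) Two Estimates:* The projection algorithm of [2] is started at $\hat x_{\rm lin}$. This suggests the point $\hat x_{\rm near}$ of $\mathcal C$ nearest to $\hat x_{\rm lin}$, whose error never exceeds that of $\hat x_{\rm lin}$. We also consider the point $\hat x_{\min}$ of $\mathcal C$ nearest to the origin. Each is the solution of a quadratic program.

When $\Delta=0$ the two coincide, because $\mathcal C$ then lies in a translate of the orthogonal complement of the selected atoms. With quantization they can behave very differently.

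## III. Error Bounds

Let $\beta=1.152\ldots$ and $\lambda$ satisfy
$$\lambda=(\beta+1)^{1/(\beta+2)},\qquad \beta(\lambda-1+\lambda^{-\beta-1})=1.\tag{3}$$
This is the equation of [6], [9]. The proofs use only (3), the bounds $1.1<\beta<1.2$, and their consequences
$$\ln\lambda<1/4,\qquad(\beta+1)\lambda^{\beta+1}(\lambda-1)=1.\tag{4}$$
Define
$$\kappa=\frac{\beta+1}{\beta+2}=0.682\ldots,\qquad\theta=\frac{\beta}{\beta+1}=0.535\ldots.$$

### A. Optimal Reconstruction

*Theorem 1. Worst-Case Rates:* Let $n\ge1$, $0\le\Delta\le1$, and $\varepsilon=\Delta+n^{-\kappa}$.

a) For every dictionary and every $x$ with $\|x\|_1\le1$,
$$\|x-\hat x_{\min}\|^2\lesssim\varepsilon,\qquad\|x-\hat x_{\rm lin}\|^2\lesssim\varepsilon^\theta.$$

b) For some dictionary there are signals $x_\pm$ with $\|x_\pm\|_1\le1$ that have the same output and satisfy $\|x_+-x_-\|^2\gtrsim\varepsilon$. Hence every decoder has SE $\gtrsim\varepsilon$ on one of them.

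c) For some dictionary there is an $x$ with $\|x\|_1\le1$ whose squared distance from the span of its selected atoms is $\gtrsim\varepsilon^\theta$.

*Proof:* See Appendices I-A and I-C. □

For $\Delta=0$, the bound on $\hat x_{\rm lin}$ is Sil'nichenko's, and the bound on $\hat x_{\min}$ follows from it by an argument familiar from the "slow rate" analysis of the Lasso (e.g., [11]). The example of [9] could be used to obtain b) for $\Delta=0$, up to an arbitrarily small loss in the exponent. Part c) and the quantized lower bounds require a different construction. The lower bound of [9] concerns one linear combination of the selected atoms, whereas c) covers all of them.

By c), a decoder can improve the exponent only by using directions that the encoder never selected. By b), part of the slowness does belong to the encoder, since orthogonal MP attains SE $O(1/n)$ [4].

### B. Runs That End by Stopping

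With no limit on the number of iterations, the optimal constant can also be found.

*Theorem 2. Stopped Runs:* Let $0<\Delta\le1$.

a) If the run on $x$ stops, then $\|x-\hat x_{\min}\|^2\le\Delta\|x\|_1$. If also $\|x\|_1\le1$, then $\|x-\hat x_{\rm lin}\|^2\lesssim\Delta^\theta$.

b) For every $\eta>0$ and all sufficiently small $\Delta$, there is a dictionary for which every decoder has SE at least $(1-\eta)\Delta$ on some $x$ with $\|x\|_1\le1$ whose run stops.

c) For some dictionary there is an $x$ with $\|x\|_1\le1$ such that the run on $x$ stops, $\hat x_{\rm lin}$ has exactly the same output as $x$, and the squared distance from $x$ to the span of the selected atoms is $\gtrsim\Delta^\theta$.

*Proof:* See Appendices I-A and I-D. □

In c), any method that leaves a consistent linear estimate unchanged has SE $\gtrsim\Delta^\theta$. This includes $\hat x_{\rm near}$ and alternating projections started at $\hat x_{\rm lin}$. For frame expansions in a fixed dimension, [2] proposed that consistency suffices for the optimal order of error. The dimension-free analogue of that principle for QMP is therefore false. Table I collects the results.

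**Table I. Order of the worst-case SE over dictionaries and $\|x\|_1\le1$**

| Decoder | $n$ iterations, $\Delta=0$ | Stopped runs, $\Delta\to0$ |
|---|---|---|
| $\hat x_{\rm lin}$, or best point in the selected span | $n^{-0.365\ldots}$ | $\Delta^{0.535\ldots}$ |
| $\hat x_{\rm near}$ | $n^{-0.682\ldots}$ | $\Delta^{0.535\ldots}$ |
| $\hat x_{\min}$, or best decoder | $n^{-0.682\ldots}$ | $(1+o(1))\Delta$ |

The bound $\Delta\|x\|_1$ uses only constraint (2). By convex duality, the point of minimum norm subject to (2) alone is the minimizer of
$$\tfrac12\|\hat x_{\rm lin}-z\|^2+\tfrac{\Delta}{2}\|z\|_1.$$
Thus applying the Lasso to the usual reconstruction, with penalty equal to half the step size, is also asymptotically optimal for stopped runs.

### C. A Slow Pursuit

The following run has exactly representable coefficients and leaves a margin in its decisions. It can therefore be perturbed without changing the output.

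*Proposition 1. Slow Run with Margins:* There are absolute constants $L$ and $S_0$ with the following property. Let $S\ge S_0$, $\delta=S^{-\beta-1}/2400$, and $0\le\Delta\le\delta$. Then there are a dictionary $\mathcal D$ and vectors $r_0,\dots,r_p$, with $p\gtrsim S^{\beta+2}$ and $\|r_0\|_1\le L$, such that:

i) For $j<p$, we have $r_{j+1}=r_j-c_jd_j$, where $d_j\in\mathcal D$ and $c_j=\langle r_j,d_j\rangle=q(c_j)\ge100\delta$.

ii) For $j<p$, each atom $\varphi\ne d_j$ either satisfies $|\langle r_j,\varphi\rangle|\le c_j-\delta$ or is *tied*. Tied means that $\langle r_j,\varphi\rangle=c_j$, that $\varphi$ is listed after $d_j$, and that both $\varphi$ and $d_j$ are orthogonal to $r_p$.

iii) $\|r_p\|_*\le\delta/4$, and $|\langle r_j,r_p\rangle|\le2\|r_p\|^2$ for all $j$.

iv) The squared distance from $r_0$ to $\operatorname{Span}\{d_0,\dots,d_{p-1}\}$ is $\gtrsim S^{-\beta}$.

*Proof:* See Appendix I-B. □

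QMP applied to $r_0$ thus has residuals $r_0,\dots,r_p$, and it then stops if $\Delta=\delta$. The proof specifies the Gram matrix of the residuals instead of their coordinates, as is done in performance estimation for first-order methods [12]. Making the signal a combination of two atoms is a device from [7]–[9].

## IV. Conclusions

For signals in the symmetric convex hull of a dictionary, the worst-case SE of QMP under optimal decoding is of order $\Delta+n^{-\kappa}$. The consistent estimate of minimum norm attains this order, and for stopped runs it also attains the optimal constant. Refitting the selected atoms does not improve the exponent of linear reconstruction. For stopped runs, neither does moving to the nearest consistent point.

These are worst-case statements that are uniform in the dimension. They do not determine the gain for a fixed dictionary or a random source.

## Appendix I. Proofs

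### A. Upper Bounds in Theorems 1 and 2

Put $a_i=\|R_i\|^2$ and $y_i=\|R_i\|_*$. For $i<p$,
$$a_{i+1}=a_i-c_ig_i,\qquad g_i:=2y_i-c_i\ge y_i-\Delta/2>0.\tag{5}$$
The first lemma adapts the two-time comparison of residuals in [5], [6] to quantized coefficients.

*Lemma 1:* If $\|x\|_1\le1$, then $a_i\le4(y_i+\Delta)^\theta$ for $0\le i\le p$.

*Proof:* Let $B_l=1+c_0+\dots+c_{l-1}$, so that $\|R_l\|_1\le B_l$. For $l\le j<i$,
$$a_l=\langle R_l,R_j\rangle+\langle R_l,R_l-R_j\rangle\le B_ly_j+(B_j-B_l)y_l\le B_lg_j+(B_j-B_l)g_l+\Delta B_j/2.$$
Let $a(s)$ interpolate $a(B_l)=a_l$ linearly on $[1,B_i]$, and put $f(s)=a(s)-\Delta s/2$. Take $s\le t$ with $s\in(B_l,B_{l+1})$ and $t\in(B_j,B_{j+1})$. Subtracting $g_l(s-B_l)$ from the last display gives
$$f(s)\le a(s)\le sg_j+(t-s)g_l+\Delta t/2=-sf'(t)-(t-s)f'(s).$$

Write $F(s)=s^\beta f(s)$ and $I(u,v)=\int_u^vF(s)\,ds/s$. Set $t=\lambda s$, multiply by $s^{\beta-1}$, and integrate over $[1,T]$, where $\lambda T\le B_i$. Integration by parts yields
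$$I(1,T)\le\lambda^{-\beta-1}\big[F(\lambda)-F(\lambda T)+\beta I(\lambda,\lambda T)\big]+(\lambda-1)\big[F(1)-F(T)+\beta I(1,T)\big].$$
By (3) and (4), this is equivalent to
$$F(\lambda T)\le F(\lambda)+\beta\big[I(T,\lambda T)-I(1,\lambda)\big]+\frac{F(1)-F(T)}{\beta+1}.$$

Suppose that $\max F>3$. Since $F(s)\le s^\beta$, the maximum is attained at a point $\lambda T>\lambda$. Since $f$ decreases, $F$ is positive on $[1,\lambda T]$. Therefore
$$(1-\beta\ln\lambda)\max F\le\lambda^\beta+\frac1{\beta+1}.$$
This gives $\max F\le(1.35+0.48)/0.7<3$, a contradiction. Hence $a(s)\le3s^{-\beta}+\Delta s/2$ on $[1,B_i]$.

Let $\eta=y_i+\Delta$. The lemma is trivial unless $0<\eta<1$, so assume this and put $s_*=\eta^{-1/(\beta+1)}$. If $B_i\le s_*$, then $a_i\le B_iy_i\le\eta^\theta$. Otherwise $a_i\le a(s_*)\le4\eta^\theta$. □

*Lemma 2:* If $\|x\|_1\le1$, some executed iteration has $y_i\lesssim\varepsilon$.

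*Proof:* We may assume that all $n$ iterations are executed and have $y_i>2\Delta$. By Lemma 1,
$$a_i-a_{i+1}=y_i^2-(c_i-y_i)^2\ge\tfrac{15}{16}y_i^2\gtrsim a_i^{2/\theta}.$$
Since $2/\theta=1+(\beta+2)/\beta$, the quantity $a_i^{-(\beta+2)/\beta}$ increases by at least a positive constant at each step. Thus $a_{\lfloor n/2\rfloor}\lesssim n^{-\beta/(\beta+2)}$. Summing the decrements over the remaining iterations gives
$$\min_iy_i^2\lesssim n^{-1-\beta/(\beta+2)}=n^{-2\kappa}.\qquad\square$$

*Proof of the Upper Bounds:* The $a_i$ decrease, so Lemmas 1 and 2 give both bounds on $\hat x_{\rm lin}$.

Let $e=x-\hat x_{\min}$. Because $\mathcal C$ is convex and contains $x$, we have $\langle\hat x_{\min},e\rangle\ge0$. Hence
$$\|e\|^2\le\langle x,e\rangle\le\|x\|_1\|e\|_*.$$
For $i<p$, (1) gives $\|e\|_*\le2c_i+\Delta\le2y_i+2\Delta$. If the run has stopped, (2) gives $\|e\|_*\le\Delta$. With Lemma 2, this proves Theorems 1a) and 2a). □

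### B. Proposition 1

*1) A Kernel:* Let $\nu=12\delta=S^{-\beta-1}/200$. For $0<s\le t\le S$, define
$$K_0(s,t)=\begin{cases}s^{-\beta}-\beta s^{-\beta-1}(t-s),&t\le\lambda s,\\ \beta st^{-\beta-1},&t\ge\lambda s,\end{cases}\qquad K_1(s,t)=3st^{-5}-2s^2t^{-6},$$
$$K(s,t)=K_0(s,t)+K_1(s,t)-\nu s.$$
Extend all three kernels symmetrically. The term $K_0$ sets the rate. The other two terms provide room for discretization and quantization. Put
$$A(s)=\beta s^{-\beta-1}+3s^{-5},\qquad\mu(s)=s^{-5}+\nu.$$

By (3) and (4), the two pieces of $K_0$ join in a $C^1$ manner. With $v=t/s\ge1$,
$$-\partial_tK_0=\beta s^{-\beta-1}\min\{1,(\lambda/v)^{\beta+2}\},\qquad\partial_sK_0=\beta t^{-\beta-1}\min\{1,(\beta+1)v^{\beta+1}(v-1)\},$$
$$-\partial_tK_1=s^{-5}(15v^{-6}-12v^{-7}),\qquad\partial_sK_1=t^{-5}(3-4/v).$$
Consequently, for $s\le t$,
$$0\le-\partial_tK\le A(s),\qquad-\mu(t)\le\partial_sK\le A(t).\tag{6}$$
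On the diagonal, the one-sided derivatives are $\partial_tK=-A$ and $\partial_sK=-\mu$. Moreover, $K(\cdot,t)$ is concave on $(0,t]$, with $K(0+,t)=0$ and $K(t,t)\ge0.99\,t^{-\beta}$. In particular $K\ge0$.

*Lemma 3:* For points $s_i\in(0,S]$ and real numbers $\gamma_i$,
$$\sum_{i,j}\gamma_i\gamma_jK(s_i,s_j)\ge\frac{S^{-\beta}}{100}\Big(\sum_i\gamma_i\Big)^2.$$

*Proof:* Let $b=\beta/2$ and $\tau_0=\ln\lambda$. Then $K_0(s,t)=(st)^{-b}\rho(\ln(t/s))$, where $\rho$ is even and
$$\rho(\tau)=\begin{cases}(1+\beta)e^{b\tau}-\beta e^{(b+1)\tau},&0\le\tau\le\tau_0,\\ \beta e^{-(b+1)\tau},&\tau\ge\tau_0.\end{cases}$$
The distribution $(b+1)^2\rho-\rho''$ consists of a mass $\beta$ at zero and the density $(1+\beta)^2e^{b|\tau|}$ on $|\tau|<\tau_0$. Taking Fourier transforms,
$$\big((b+1)^2+\omega^2\big)\hat\rho(\omega)=\beta+2(1+\beta)^2\int_0^{\tau_0}e^{b\tau}\cos\omega\tau\,d\tau.$$
Since $(\sin u)/u\ge-1/4$, $\tau_0<1/4$, and $b<0.6$, the integral is at least
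$$-\frac{\tau_0}4-\int_0^{\tau_0}(e^{b\tau}-1)\,d\tau\ge-\frac1{16}-\frac{e^{0.15}-1}8>-\frac1{12}.$$
The right side of the Fourier identity therefore exceeds $1/4$. Using $b/(b+1)>1/3$, we obtain
$$\hat\rho(\omega)\ge\frac1{44}\cdot\frac{2b}{b^2+\omega^2}.$$
The last factor is the transform of $e^{-b|\tau|}$. Hence the kernel $K_0(s,t)-\max(s,t)^{-\beta}/44$ is positive semidefinite.

Likewise, $K_1=(st)^{-2}(3e^{-3|\tau|}-2e^{-4|\tau|})$ with $\tau=\ln(t/s)$. It is positive semidefinite because $18/(9+\omega^2)>16/(16+\omega^2)$.

Finally, let $\Gamma(u)=\sum_{s_i\le u}\gamma_i$ and
$$Q=\sum_{i,j}\gamma_i\gamma_j\max(s_i,s_j)^{-\beta}=S^{-\beta}\Gamma(S)^2+\beta\int_0^S\Gamma(u)^2u^{-\beta-1}\,du.$$
Then
$$\sum_{i,j}\gamma_i\gamma_j\min(s_i,s_j)=\int_0^S(\Gamma(S)-\Gamma(u))^2\,du\le2S^{\beta+1}Q.$$
The quadratic form of $K$ is thus at least $(1/44-1/100)Q\ge Q/100$. □

*2) Sampling the Kernel:* Define
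$$P(s,h)=K(s,s)-K(s,s+h),\qquad U(s,h)=K(s,s+h)-K(s+h,s+h).$$
For $s\le t\le\lambda s$ and $s\ge1$, the second derivatives of $K$ are $O(s^{-\beta-2})$. So for large $s$ and $0<h\le2A(s)$, the ratios $P/h$ and $U/h$ differ from $A(s)$ and $\mu(s)$, respectively, by $O(s^{-2\beta-3})$. This is $o(s^{-5})$.

We can therefore fix an absolute constant $s_0\ge1$ such that, whenever $S\ge4s_0$,
$$100\mu(s)\le A(s)\le1.3\,s^{-\beta-1}\qquad(s_0\le s\le S),$$
and, for $s_0\le s\le S/2$ and $0<h\le2A(s)$, we have $h\le s$ and
$$|P/h-A(s)|\le\frac{\mu(s)}{100},\qquad|U/h-\mu(s)|\le\frac{\mu(s)}{100},\qquad\frac{A(s+h)}{A(s)},\ \frac{\mu(s+h)}{\mu(s)}\in[0.99,1].\tag{7}$$

Write $A_i=A(s_i)$ and $\mu_i=\mu(s_i)$. Starting with $w_0=A_0\mu_0$, we construct $s_i$ and $w_i$ so that
$$0.8A_i\mu_i\le w_i\le1.2A_i\mu_i.\tag{8}$$
While $s_i<S/2$, choose
$$c_i\in[A_i+\mu_i/3,\ A_i+\mu_i/2]\quad\text{with}\quad q(c_i)=c_i.$$
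This is possible because $\mu_i\ge12\delta\ge12\Delta$. By (6)–(8),
$$P(s_i,0.9A_i)\le0.9A_i^2<c_i^2-w_i<c_i^2-0.51c_i\mu_i\le P(s_i,c_i).$$
Hence some $h_i\in(0.9A_i,c_i)$ satisfies $P(s_i,h_i)=c_i^2-w_i$. Set
$$s_{i+1}=s_i+h_i,\qquad w_{i+1}=U(s_i,h_i).$$
By (7), the ratio $w_{i+1}/(A_{i+1}\mu_{i+1})$ lies in $[0.89,1.04]$, so (8) persists.

Let $m$ be the first index with $s_m\ge S/2$. Then $s_m\le S$. The steps that meet $[S/4,S/2]$ have length $O(S^{-\beta-1})$, so $m\gtrsim S^{\beta+2}$.

By Lemma 3, there are vectors $r_0,\dots,r_m$ with
$$\langle r_i,r_j\rangle=K(s_i,s_j)+w_i\mathbf 1_{\{i=j\}}.$$
For $i<m$, let $d_i=(r_i-r_{i+1})/c_i$. The choices of $h_i$ and $w_{i+1}$ say exactly that
$$\langle r_i,d_i\rangle=c_i,\qquad\langle r_{i+1},d_i\rangle=0.$$
It follows that $\|d_i\|=1$. For $j\le m$ with $j\notin\{i,i+1\}$, (6) gives
$$|\langle r_j,d_i\rangle|=\frac{|K(s_j,s_i)-K(s_j,s_{i+1})|}{c_i}\le\frac{A_jh_i}{c_i}\le A_j.\tag{9}$$

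*3) Ending the Run:* Let $V=\operatorname{Span}\{r_0,\dots,r_m\}$ and $a=\|r_m\|^2\asymp S^{-\beta}$. Choose
$$c_*\in[A_m+\mu_m/12,\ A_m+\mu_m/6]\quad\text{with}\quad q(c_*)=c_*,$$
and put $\sigma_l=1-lc_*^2/a$. We have $c_*^2/a=O(S^{-\beta-2})$, while $\delta/A_m$ is less than one and bounded below by a positive absolute constant. For $S_0\ge4s_0$ large enough, there is thus a $J\ge1$ with
$$\delta/8\le\sigma_JA_m\le\delta/4.$$
In particular $\sigma_J\asymp1$ and $\sigma_J\le1/4$.

In a larger space, choose orthonormal vectors $e_1,\dots,e_J$ whose projections on $V$ all equal $(c_*/a)r_m$. They exist because the required Gram matrix of their components in $V^\perp$ is $I-(c_*^2/a)\mathbf 1\mathbf 1^T$, which is positive definite since $\sigma_J>0$. Set $p=m+J$ and, for $1\le l\le J$,
$$d_{m+l-1}=e_l,\qquad c_{m+l-1}=c_*,\qquad r_{m+l}=r_m-c_*(e_1+\dots+e_l).$$
The projection of $r_{m+l}$ on $V$ is $\sigma_lr_m$. Its correlation with $e_k$ is $0$ for $k\le l$ and $c_*$ for $k>l$. By (9), its correlations with $d_0,\dots,d_{m-1}$ are at most $\sigma_lA_m$ in magnitude.

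The new atoms must also not be selected too early. For $j<m$, (6) and the bound $s_m\mu_m\le a/50$ give
$$0\le K(s_j,s_m)\le a\Big(1+\frac{s_m-s_j}{50s_m}\Big).\tag{10}$$
Since $sA(s)$ decreases, $A_m(s_m-s_j)/s_m\le A_j-A_m$. Therefore
$$0\le\langle r_j,e_l\rangle=\frac{c_*}{a}K(s_j,s_m)\le c_*+A_j-A_m\le A_j+\frac{\mu_j}6\le c_j-\delta.\tag{11}$$

*4) Completing the Dictionary:* Let $L=2s_0$. By (6), (8), and $K(0+,t)=0$,
$$|\langle r_j,r_0\rangle|\le LA_j\qquad(j\le m).$$
In particular $\|r_0\|<L$. Take a unit vector $f$ orthogonal to everything constructed so far, and put
$$\psi_\pm=r_0/L\pm(1-\|r_0\|^2/L^2)^{1/2}f.$$
Let $\mathcal D=(d_0,\dots,d_{p-1},\psi_+,\psi_-)$, and let $H$ be its span. Since $r_0=L(\psi_++\psi_-)/2$, we have $\|r_0\|_1\le L$. Also
$$|\langle r_j,\psi_\pm\rangle|\le A_j\quad(j\le m),\qquad|\langle r_{m+l},\psi_\pm\rangle|\le\sigma_lA_m.$$

Property i) holds because $c_j\ge A(S)\ge2400\delta$. For ii), use (9), (11), and the bounds just given, together with $c_j\ge A_j+\delta$ for $j<m$ and $c_*\ge A_m+\delta$. The only ties are among the $e_l$, which are orthogonal to $r_p$.

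For iii), we have $\|r_p\|_*\le\sigma_JA_m\le\delta/4$ and $\|r_p\|^2=\sigma_Ja$. The inner product $\langle r_j,r_p\rangle$ equals $\|r_p\|^2$ for $j\ge m$. For $j<m$ it equals $\sigma_JK(s_j,s_m)$, which is bounded by (10).

For iv), write $\sigma=\sigma_J$ and $g=r_p-\sigma r_m$. Then $g\perp V$ and $\|g\|^2=\sigma(1-\sigma)a$. Every vector in $r_0+\operatorname{Span}\{d_j\}$ has the form
$$\sum_{i\le m}\gamma_ir_i-\gamma(r_m-r_p)+\sum_lu_le_l,\qquad\sum_i\gamma_i=1,\quad\sum_lu_l=0.$$
The last sum is orthogonal to $V$ and to $r_m-r_p=(1-\sigma)r_m-g$. By Lemma 3, the squared norm of the vector is at least
$$\frac{S^{-\beta}}{100}\big(1-\gamma(1-\sigma)\big)^2+\gamma^2\sigma(1-\sigma)a.$$
The first term is $\gtrsim S^{-\beta}$ if $|\gamma|\le1/2$, and the second is otherwise. □

### C. Lower Bounds in Theorem 1

Scaling the signal and the step size by a common factor scales the whole run. We therefore use the step size $\Delta'=(L+1)\Delta$ and construct signals with $\|x\|_1\le L+1$. Write $\delta(S)=S^{-\beta-1}/2400$.

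If $\Delta'>\delta(S_0)$, then $\Delta\asymp1$. In this case, the signals $\pm\Delta/4$ in $\mathbb R$, with $\mathcal D=\{1\}$ and step size $\Delta$, stop immediately. They prove b) and c).

Otherwise, choose $S_n\ge S_0$ with $S_n\asymp n^{1/(\beta+2)}$ so that Proposition 1 gives $p\ge n$ at $S=S_n$. Define $S$ by
$$\delta(S)=\max\{\Delta',\delta(S_n)\}.$$
Then $S\ge S_0$ and $\delta=\delta(S)\asymp\varepsilon$. Apply Proposition 1 with step size $\Delta'$. Either $p\ge n$, or $\Delta'=\delta$ and the run cannot continue past $r_p$. In both cases only atoms among $d_0,\dots,d_{p-1}$ are selected. Since $S^{-\beta}\asymp\varepsilon^\theta$, property iv) proves c).

For b), adjoin orthonormal vectors $f_1,f_2\perp H$ and the two atoms
$$\xi_\pm=(\delta/4)^{1/2}f_1\pm(1-\delta/4)^{1/2}f_2.$$
Their average $v$ satisfies $\|v\|_1\le1$ and $\|v\|^2=\langle v,\xi_\pm\rangle=\delta/4$, and it is orthogonal to the old atoms. For the signals $r_0\pm v$, the new atoms are never selected, and they do not prevent stopping when $\Delta'=\delta$. The two signals therefore have the same output. Their squared distance is $\delta$. □

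### D. Lower Bounds in Theorem 2

Consider Proposition 1 with $\Delta=\delta$, and let $u$ be a multiple of $r_p$ with $\|u\|_*\le\delta/4$. Adding $u$ changes every correlation by at most $\delta/4$ and leaves tied correlations unchanged. By i) and ii), the signal $r_0+u$ has the same first $p$ output pairs as $r_0$.

*Part c):* If $(L+1)\Delta>\delta(S_0)$, use the one-dimensional example of Appendix I-C, for which $\hat x_{\rm lin}=0$. Otherwise rescale as there, with $\delta=\Delta'$, and take $u=-r_p$. Then $r_0+u$ is the linear reconstruction. It has the same $p$ output pairs as $r_0$, after which its residual is zero and it stops. Property iv) gives the distance bound.

*Part b):* Fix $\eta\in(0,1/2)$. For small $\Delta$, apply Proposition 1 with step size $\delta=L\Delta/\eta$ and multiply all $r_j$ and $c_j$ by $\eta/L$. Now $\|r_0\|_1\le\eta$, and i)–iii) hold with $\Delta$ in place of $\delta$. By iv), $\|r_p\|^2$ is at least $\Delta^\theta$ times a positive constant depending on $\eta$. Hence
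$$\zeta:=\Delta/\|r_p\|^2\to0\qquad\text{as }\Delta\to0.$$
Take $\Delta<1/2$ so small that $\zeta<\eta$, and let $u=-\zeta r_p/2$. With respect to the present dictionary,
$$\|u\|_*\le\zeta\Delta/8,\qquad\|u\|^2=\zeta\Delta/4,\qquad\langle r_p,u\rangle=-\Delta/2,\qquad|\langle r_j,u\rangle|\le\Delta.$$

Choose an integer $M\ge1/\eta$ and adjoin orthonormal vectors $f_k,f_k'\perp H$ for $1\le k\le M$. Put
$$v_k=u+\sqrt\Delta\,f_k,\qquad\xi_{k,\pm}=v_k\pm(1-\|v_k\|^2)^{1/2}f_k',$$
and add the $\xi_{k,\pm}$ to the dictionary. The signals $x_k=r_0+(1-\eta)v_k$ satisfy $\|x_k\|_1\le1$.

Along the prescribed run, the residuals of $x_k$ are $r_j+(1-\eta)v_k$. The old atoms are covered by the perturbation argument above. The correlation with $\xi_{l,\pm}$ is
$$\langle r_j,u\rangle+(1-\eta)\Delta\big(\zeta/4+\mathbf 1_{\{k=l\}}\big).$$
For $j<p$, this has magnitude at most $2\Delta$, while $c_j\ge100\Delta$, so no new atom is selected. For $j=p$, it lies in $(-\Delta/2,\Delta/2)$. The old atoms then have correlations of magnitude at most $\Delta/4+\zeta\Delta/8<\Delta/2$. Thus all the $x_k$ stop with the same output.

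The $x_k$ differ from a common vector by $(1-\eta)\sqrt\Delta\,f_k$. The average over $k$ of the SE of any single estimate is therefore at least
$$(1-\eta)^2(1-1/M)\Delta\ge(1-3\eta)\Delta.$$
Since $\eta$ was arbitrary, b) follows. □
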